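# On-line learning with output noise: equal sharing among redundant ReLU units is unstable at small learning rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an overrealizable ReLU soft committee machine, several student units can represent one teacher unit in arbitrary proportions. We ask which proportions on-line learning selects when the teacher output is noisy. We work with the order parameter equations, including the $\eta^2$ term, for small learning rate $\eta$ and linearly independent teacher vectors of unit length. For $K$ student and $M<K$ teacher units, equal sharing gives a fixed point with exactly $K-M$ unstable directions, with rates of order $\eta^{5/2}$. If no teacher unit is shared by more than two students, the proportions obey an explicit equation in which the larger unit takes over. For $K=M+1$ and almost every initial state of small error, one unit is permanently reduced to a norm that vanishes with $\eta$. Under annealing $\eta\propto\alpha^{-\vartheta}$ it tends to zero if $0<\vartheta\le 2/5$, and it can survive if $2/5<\vartheta\le1$.

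## 1 Introduction

For large input dimension, on-line gradient descent in a Soft Committee Machine (SCM) is described by ordinary differential equations (ODE) for a few order parameters [1–3]. Straat and Biehl [4] studied these equations for Rectified Linear Unit (ReLU) activation. With three student and two teacher units, they found that a sigmoidal student removes its extra unit, whereas a ReLU student represents one teacher vector $B$ by two units $aB$ and $bB$. Any $a+b=1$ is a perfect solution, and they observed $a\approx b$. Their committee equations omit the $\eta^2$ term, which they left for future work together with learning rate schedules. In the noisy simulations of [3], all ReLU units likewise keep a finite overlap with the teacher. Without noise, the perfect solutions and the flatness of the error around them were analysed in [5,6], and gradient descent from small weights is known to balance the redundant units [6,7].

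With noise, the general theory of label noise predicts a drift along the minima that lowers the trace of the Hessian, on a time scale $\eta^{-2}$ [8,9]. It does not decide the present case: the trace is $KN/2$ for all positive proportions, and the Hessian is degenerate transverse to the minima. Redundant units are known to disappear by other mechanisms, such as attraction to invariant sets on which the noise vanishes [10], imbalance between two trained layers [11], or training with weight decay [12]. Here the output weights are fixed, there is no weight decay, and the noise on a small unit does not vanish.

We show that the $\eta^2$ term nevertheless selects among the perfect solutions, on the longer time scale $\eta^{-5/2}$, and that it acts against equal sharing. The method is a separation of time scales in the spirit of [13]. All results concern the ODE at small $\eta$, and the final state is determined for $K=M+1$.

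## 2 Macroscopic dynamics of redundant ReLU units

Let $B_1,\dots,B_M\in\mathbb R^N$ be linearly independent unit vectors, and let $J_1,\dots,J_K$, $K>M$, be the student weights. For a standard Gaussian input $\xi$ put
$$\tau=\sum_n g(y_n),\quad y_n=B_n\cdot\xi,\qquad \sigma=\sum_i g(x_i),\quad x_i=J_i\cdot\xi,$$
where $g(x)=x\theta(x)$ and $\theta$ is the step function. The generalization error is $\epsilon_g=\frac12\langle(\tau-\sigma)^2\rangle$.

The student sees $\tau+s\zeta$, with independent standard normal $\zeta$ and fixed $s>0$. Each example changes $J_i$ by $\frac\eta N\delta_i\xi$, where $\delta_i=(\tau+s\zeta-\sigma)\theta(x_i)$. With $\alpha$ the number of examples per input dimension, the equations for $R_{in}=J_i\cdot B_n$ and $Q_{ik}=J_i\cdot J_k$ at $N\to\infty$ are [2–4]
$$\frac{dR_{in}}{d\alpha}=\eta\langle\delta_iy_n\rangle,\qquad \frac{dQ_{ik}}{d\alpha}=\eta\langle\delta_ix_k+\delta_kx_i\rangle+\eta^2\langle\delta_i\delta_k\rangle.\tag{1}$$

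We assume that the Gram matrix $\Omega$ of all $K+M$ vectors is initially positive definite, as it is for random weights. On this domain the right-hand side of (1) is smooth and grows at most linearly. Moreover, $d\Omega/d\alpha+\Omega$ is the second moment matrix of $(x+\eta\delta,y)$, so $\Omega(\alpha)\succeq e^{-\alpha}\Omega(0)$. Solutions are therefore unique and global, and preimages of null sets under the flow are null. "Almost every" refers to Lebesgue measure on $(R,Q)$.

We represent a state by vectors in $\mathbb R^{K+M}$ and introduce
$$t=\int\eta\,d\alpha,\qquad \kappa=s\sqrt{\eta/2},\qquad \omega=\int\kappa^3dt=(s^2/2)^{3/2}\int\eta^{5/2}d\alpha .$$
A dot denotes $d/dt$. Equation (1) says that inner products change as if $\dot J_i=G_i:=\langle(\tau-\sigma)\theta(x_i)\xi\rangle$, except that $\dot Q$ receives the additional term
$$2\kappa^2(H+D),\qquad H_{ik}=\frac{\pi-\phi_{ik}}{2\pi},\qquad D_{ik}=s^{-2}\langle(\tau-\sigma)^2\theta(x_i)\theta(x_k)\rangle.\tag{2}$$
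Here $\phi_{ik}$ is the angle between $J_i$ and $J_k$. Since $\dot R$ receives nothing, (2) only feeds the Gram matrix of the components orthogonal to all teacher vectors. Dropping (2) gives the *gradient flow* studied in [4].

Let $\mathcal K(J,V)=\langle g(J\cdot\xi)g(V\cdot\xi)\rangle$, and let hats denote unit vectors. The Gaussian average in [4] gives
$$G_i=\sum_nF(J_i,B_n)-\sum_jF(J_i,J_j),\qquad F(J,V)=\nabla_J\mathcal K=\frac V2+\frac{|V|}{2\pi}\big(\hat J\sin\phi-\phi\hat V\big),\tag{3}$$
where $\phi$ is the angle between $J$ and $V$.

A state is *perfect* if $\epsilon_g=0$. In a perfect state the students form groups $I_1,\dots,I_M$ with $J_i=a_iB_n$ for $i\in I_n$, where the *shares* $a_i\ge0$ sum to one in each group (see [5] for orthonormal teachers). Indeed, the kinks of $\sum_i|x_i|=\sum_n|y_n|$ determine the directions up to sign and the total norms, and $\sum_iJ_i=\sum_nB_n$ fixes the signs.

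Near a perfect state with positive shares we write, uniquely,
$$J_i=a_iB_n+u_i\quad(i\in I_n),\qquad \sum_{i\in I_n}a_i=1,\qquad u_i\cdot B_n\text{ constant on }I_n.$$
Let $u$ be the matrix with rows $u_i$, let $\rho=|u|$ be its Frobenius norm, and put $S_n=\sum_{i\in I_n}u_i$. Let $\Pi$ be the $K\times K$ projector that averages over each group, and $P=I-\Pi$. Then $\dot a_i=B_n\cdot(PG)_i$.

Let $u_i'$ be the part of $u_i$ orthogonal to its own teacher vector. Put $p_i=u_i'/a_i$, with $d_{ij}=|p_i-p_j|$ within a group and $d_{ij}=0$ between groups. Define
$$\mu_i=\sum_ja_jd_{ij}-|p_i|,\qquad A=\operatorname{diag}(\mu_i/a_i)-d,$$
$$f_i=\sum_ja_j\Big[\tfrac16d_{ij}^3+\tfrac12d_{ij}\big(|p_i|^2-|p_j|^2\big)\Big]-\tfrac23|p_i|^3.$$
For $i\in I_n$ we also need
$$(\mathcal Hu)_i=\sum_l\langle\theta(y_n)\theta(y_l)\xi\xi^T\rangle S_l,\qquad E_i=\nabla h_n(J_i),\qquad h_n(J)=\sum_{l\ne n}S_l\cdot F(B_l,J).$$
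The quadratic form of $\mathcal H$ is $\langle(\sum_n\theta(y_n)S_n\cdot\xi)^2\rangle$. It is positive definite in $\Pi u$, because each teacher unit is the only active one on some open set.

Constants $c,C>0$ and $O(\cdot)$ may depend on $K$, $s$, the teacher and a positive lower bound on the shares.

**Lemma 1.** *For small $\rho$,*
$$G=-\mathcal Hu+O(\rho^2),\qquad PG=-PE-\tfrac1{2\pi}PAu'+O(\rho^3),$$
$$\dot a_i=-B_n\cdot(PE)_i+\tfrac1{2\pi}(Pf)_i+O(\rho^4),$$
$$PHP=-\tfrac1{2\pi}PdP+O(\rho^2),\qquad D=O(\rho^2).$$
*Moreover, $PE=O(\rho|\Pi u|)$ and $B_n\cdot(PE)_i=O(\rho^2|\Pi u|)$.*

*Proof.* Fix $i\in I_n$, and treat $B_n$ as a member $j=0$ of the group, with $a_0=-1$ and $p_0=0$. The terms $V/2$ in (3) from this group sum to $-S_n/2$, which $P$ removes.

Within the group, $\phi_{ij}=|p_i-p_j|+O(\rho^2)$. Hence the component of $\hat J_i\sin\phi_{ij}-\phi_{ij}\hat J_j$ orthogonal to $B_n$ is $|p_i-p_j|(p_i-p_j)+O(\rho^3)$. Its component along $B_n$ is
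$$\cos\phi_{i0}\sin\phi_{ij}-\phi_{ij}\cos\phi_{j0}=-\tfrac16|p_i-p_j|^3-\tfrac12|p_i-p_j|\big(|p_i|^2-|p_j|^2\big)+O(\rho^4).$$
Summing with weights $-a_j/2\pi+O(\rho)$ gives the terms with $A$ and $f$.

The other groups contribute to $G_i$ minus the gradient at $J_i$ of
$$\sum_{l\neq n}\Big[\sum_{j\in I_l}\mathcal K(J,J_j)-\mathcal K(J,B_l)\Big]=h_n(J)+\tilde h_n(J).$$
Both functions on the right are homogeneous of degree one and smooth near $B_n$. By Taylor expansion in the $u_j$, their $C^3$ norms there are $O(|\Pi u|)$ and $O(\rho^2)$, respectively. Any such function $h$ satisfies $\nabla^2h(B_n)B_n=0$, so
$$\nabla h(J_i)=\nabla h(B_n)+O(\rho\|h\|_{C^3}),\qquad B_n\cdot\nabla h(J_i)=h(B_n)+O(\rho^2\|h\|_{C^3}).$$
The leading terms are common to the group, and $S_n/2+\nabla h_n(B_n)=(\mathcal Hu)_i$. This proves the claims on $G$, $\dot a$ and $E$.

Between groups, the first-order part of $H_{ij}$ is a function of $i$ plus a function of $j$, so it drops out of $PHP$. Finally, $|\tau-\sigma|\le C\rho|\xi|$ gives the bound on $D$. ∎

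The noise sustains deviations of size $\kappa$, so we set $u=\kappa z$. Let $z^\parallel$ be the projection of the rows of $z$ on the teacher span, $Z$ the Gram matrix of the remaining components, and $W$ the Gram matrix of the rows of $Pz$. The state is described by the shares $a$ and
$$Y=(\Pi z^\parallel,\ Z-PZP-\Pi),\qquad \Xi=(W,\ Pz^\parallel).$$
When using these coordinates, we compute $p,d,A,f$ from $z$ instead of $u$. We call a learning rate *slowly varying* if $-\kappa^3\le\dot\kappa\le0$. This includes constant rates.

**Lemma 2.** *For a small, slowly varying learning rate and bounded $z$,*
$$\dot Y=-\mathcal LY+O(\kappa),\qquad \dot\Xi=\kappa\,[\mathcal G+O(\kappa)],\qquad \dot a=\kappa^3[\mathcal F+O(\kappa)].\tag{4}$$
*Here $\mathcal L$ is a constant positive definite operator, and $\mathcal G,\mathcal F$ are continuous functions of $(Y,\Xi,a)$. On compact subsets of $\{Z\succ0\}$ they are smooth, and the error bounds hold in $C^1$. At $Y=0$ the Gram matrix of $z=z'$ is $\Pi+W$, and*
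$$2\pi\mathcal G=\big(-PAW-WAP-2PdP,\ -PAPz^\parallel\big),\qquad 2\pi\mathcal F=Pf.\tag{5}$$

*Proof.* Let $H_0$ be the value of $H$ at $u=0$. It satisfies $PH_0=0$ and is positive definite on the range of $\Pi$. The operator $\mathcal H$ preserves the teacher span and acts as $H_0$ on its complement. Therefore
$$\Pi\dot z^\parallel=-\mathcal H\Pi z^\parallel+O(\kappa),\qquad \dot Z=-H_0Z-ZH_0+2H_0+O(\kappa).$$
The second component of $Y$ thus obeys $\dot Y_2=-H_0Y_2-Y_2H_0+O(\kappa)$. This operator is negative definite on symmetric matrices with $PY_2P=0$.

The other two equations in (4) follow by inserting $u=\kappa z$ in Lemma 1 and expanding $\nabla h_n$ at $B_n$. The matrix $D$ and the variation of $\kappa$ contribute $O(\kappa^2)$ to $\dot Y$ and $\dot\Xi$, and nothing to $\dot a$.

At $Y=0$, the vector $S_l$ is orthogonal to all teacher vectors, to all $J_i$ with $i\notin I_l$, and to all rows of $Pz$. By (3), $S_l\cdot F(B_l,J)$ is then $S_l\cdot J$ times a function of the angle between $J$ and $B_l$. So $E_i$ is a linear combination of the $S_l$, and it contributes to neither $\dot\Xi$ nor $\dot a$. The remaining terms give (5).

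For the $C^1$ bounds, take $z=(z^\parallel,Z^{1/2})$. For distinct $i,j$ in a group, including $j=0$, the function $\kappa^{-2}\sin^2\phi_{ij}$ is analytic in $(\kappa,a,z)$ and equals $|p_i-p_j|^2>0$ at $\kappa=0$. Hence $G$ and $H$ extend analytically to $\kappa=0$, and their expansions can be differentiated. The function
$$(\sigma-\tau)/\kappa=\kappa^{-1}\sum_n\sum_{i\in I_n}\big[g(a_iy_n+\kappa z_i\cdot\xi)-g(a_iy_n)\big]$$
and its Lipschitz constant in $(a,z)$ are bounded by $C|\xi|$. A change of $(a,z)$ alters $\theta(x_i)$ only on a wedge whose angle is at most proportional to that change. So $D=O(\kappa^2)$ in $C^1$. ∎

## 3 Learning scenarios

We first consider groups of at most two units. For a pair, labelled $1,2$, put
$$m=a_1-a_2,\qquad X=\tfrac12|z_1-z_2|^2,\qquad q=\sqrt{m^2+X},\qquad r=\sqrt{1+X}.$$
At $Y=0$ the block of $W$ belonging to the pair is $XP$. On this block,
$$|p_i|=\frac r{\sqrt2\,a_i},\qquad d_{12}=\frac{2\sqrt2\,q}{1-m^2},\qquad PAP=\frac{2\sqrt2\,[2q-(1+m^2)r]}{(1-m^2)^2}\,P.$$
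The leading terms (5) become
$$\dot X=\frac{2\sqrt2\,\kappa\,Xq}{\pi(1-m^2)^2}\Big[\frac{1-m^2}X+(1+m^2)\frac rq-2\Big],\tag{6}$$
$$\dot m=\frac{4\sqrt2\,\kappa^3\,m}{3\pi(1-m^2)^3}\big[(3+m^2)r^3-3qr^2-q^3\big].\tag{7}$$

Since $r^2/q^2=1+(1-m^2)/q^2$, the bracket in (6) has negative derivative in $X$ and runs from $+\infty$ to $m^2-1<0$. It therefore has a unique zero $X_*(m)$, which is smooth in $m\in(-1,1)$. For $X>1$, the inequality $r/q\le1+(1-m^2)/(2q^2)$ shows that the bracket is less than $(1-m^2)\big[\frac1X+\frac1{X+1}-1\big]$. Consequently
$$X_*(m)<\tfrac12(1+\sqrt5)<2.$$
The bracket in (7) equals $(r-q)^3+(2-X)(1-m^2)r$. On $X=X_*(m)$, Equation (7) thus reads
$$\boxed{\ \frac{dm}{d\omega}=\Psi(m):=\frac{4\sqrt2}{3\pi}\,m\left[\frac1{(r+q)^3}+\frac{(2-X_*)\,r}{(1-m^2)^2}\right].\ }\tag{8}$$
The bracket is bounded below by a positive constant. Every $m_0\ne0$ is therefore driven to $\pm1$ in the finite time $\int_{|m_0|}^1dm/\Psi(m)$. Note that (8) depends neither on $M$ nor on the angles between the teacher vectors.

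**Theorem 1.** *Fix an initial state whose gradient flow converges, without any unit vanishing on the way, to a perfect state with positive shares and groups of size at most two. For each pair, solve (8) starting from the value of $m$ in that perfect state. Let $\omega_*\le\infty$ be the first time one of these solutions reaches $\pm1$. Then, for constant $\eta\to0$, the share differences along (1) converge to these solutions, locally uniformly in $\omega\in(0,\omega_*)$.*

The proof requires that solutions actually reach the regime described by (8).

**Lemma 3.** *Let all groups have size at most two, and fix $a_{\min},\gamma>0$. Let $\eta$ be nonincreasing, and let $\rho_0=\rho(t_0)$ and $\kappa_0=\kappa(t_0)$ be sufficiently small. As long as all shares remain at least $a_{\min}$, the following hold, with $C$ depending also on $\gamma$.*

*(i) $\rho\le C(\rho_0+\kappa_0)$ and $\int_{t_0}^t|\dot a|\le C[\rho_0^2+\kappa_0^2+\omega(t)-\omega(t_0)]$.*

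*(ii) If $\eta$ is slowly varying and $t\ge t_0+C\kappa_0^{-2}$, then $|Y|$, $|Pz^\parallel|$ and, for each pair, $|X-X_*(m)|$ and $|dm/d\omega-\Psi(m)|$ are at most $\gamma$.*

*Proof.* (i) Put $V_1=|\Pi u|^2$ and $V_2=|Pu|^2$. In the unscaled variables, a group contributes $\frac12\sum_{i,j}a_ia_j|p_i-p_j|^3$ to $\sum_iu_i'\cdot(Au')_i$, with the index $0$ included. Replacing $u'$ by $Pu$ changes this by $O(\rho^2\sqrt{V_1})$. For a pair whose rows of $Pu$ are $\pm w$, the result is $2|w|^3/(a_1a_2)$. Lemma 1 therefore gives $|\dot a|\le C\rho^3$ and
$$\dot V_1\le-cV_1+C(\rho^4+\kappa^2),\qquad \dot V_2\le-cV_2^{3/2}+C\big(\rho^2\sqrt{V_1}+\rho^4+\kappa^2\rho\big).$$
Let $U=\max(C_1V_1,V_2)$, which is comparable to $\rho^2$. Choose $C_1$ large, then $C_2$ large and $U_0$ small. Using the inequality for whichever term attains the maximum, we obtain
$$\dot U\le-cU^{3/2}\qquad\text{whenever }C_2\kappa^2\le U\le U_0.\tag{9}$$
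Thus $\max(U,C_2\kappa^2)$ is nonincreasing. The integral of $U^{3/2}$ over the times with $U>C_2\kappa^2$ is at most $C(\rho_0^2+\kappa_0^2)$. Over the remaining times it is at most $C\int\kappa^3dt$. This proves (i).

(ii) While (9) applies, $U^{-1/2}$ grows at rate at least $c/2$, whereas $\kappa^{-1}$ grows at rate at most $\kappa$. So $z$ is bounded from time $t_0+C/\kappa_0$ on. By (4), $|Y|=O(\kappa_0)$ after a further time $C\log(1/\kappa_0)$.

Equation (6) degenerates at $m=X=0$, so we next show that $X$ moves away from zero. The gates $\theta(x_1)$ and $\theta(x_2)$ of a pair differ on a wedge of probability $\phi_{12}/\pi$. Hence $|G_1-G_2|\le C\kappa\phi_{12}$, and (2) gives
$$\dot X\ge\phi_{12}\big(1/\pi-C\sqrt X\big).\tag{10}$$
To bound $\phi_{12}$ from below, write $R_i=J_i\cdot B_n$ and $v=R_2J_1-R_1J_2\neq0$. Then $|v|$ is comparable to $\phi_{12}$, and $|J_1-J_2|\le C(|v|+|m|)$. The gradient part of $\dot v$ is antisymmetric in the two units, so its norm is at most
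$$C\big(|G_1-G_2|+\kappa|J_1-J_2|\big)\le C\kappa(|v|+|m|).$$
The quadratic form of $H$ at $(R_2,-R_1)$ is $m^2/2+R_1R_2\phi_{12}/\pi$, and $D\succeq0$. Therefore
$$\frac d{dt}|v|^2\ge\kappa^2m^2+c\kappa^2|v|-C\kappa|v|(|v|+|m|)\ge c\kappa^2|v|-C|v|^2.$$
It follows that $\phi_{12}\ge c\kappa^2$ after one unit of time. By (10) and $\frac d{dt}\kappa^{-2}\le2$, within a time $C\kappa_0^{-2}$ the variable $X$ exceeds a fixed positive constant, and it stays above it.

Now $X$ lies in a compact subset of $(0,\infty)$. Equation (6) holds with an error $o(\kappa)$, and $\dot m=O(\kappa^3)$. By the sign of the bracket in (6), $X$ enters any prescribed neighbourhood of $X_*(m)$ within a time $C/\kappa_0$ and remains there. At $X_*$ we have $PAP=(d_{12}/X_*)P$, so by (5) $Pz^\parallel$ then becomes small as well. Continuity of $\mathcal F$ gives the bound on $dm/d\omega$. ∎

*Proof of Theorem 1.* Fix a compact interval in $(0,\omega_*)$. Choose $a_{\min}$ smaller than all limiting shares up to its end, and fix $\gamma$. At a large fixed time $t_0$ the gradient flow is arbitrarily close to its limit. For small $\eta$ the same is true of (1), by continuous dependence.

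During the transient of Lemma 3, $\omega$ advances by $O(\kappa)$ and the shares move by $O(\rho_0^2+\kappa)$. Afterwards (8) holds up to an error $\gamma$. Since $\gamma$ is arbitrary, Gronwall's inequality completes the proof. ∎

Next we allow groups of any size and examine equal sharing. For a group of size $k\ge2$, define
$$\chi=\frac{\sqrt{17-8/k}-1}4,\qquad X_k=\frac1{k(1-\chi)},\qquad \beta=1-\frac2k,\qquad \nu=\frac{\chi-\frac12}{1-\chi}\Big(\frac{X_k+1}2-\frac\beta{4\chi}\Big)^{-1},$$
$$\lambda_k=\frac k{2\pi}\Big(\frac{2k}{1-\chi}\Big)^{3/2}\Big[2\chi^3-\chi^2-\frac14+\frac1{3k}-\frac{3-4\chi}8\,\beta\nu\Big].\tag{11}$$

| | $k=2$ | $k=3$ | $k=4$ | $k\to\infty$ |
|---|---|---|---|---|
| $X_k$ | 1.434 | 1.098 | 0.887 | $4.56/k$ |
| $\lambda_k$ | 0.558 | 1.91 | 4.87 | $0.89\,k^{5/2}$ |

The *balanced state* has $Y=0$, $Pz^\parallel=0$ and block diagonal $W$, with $a_i=1/k$ and block $X_kP$ on each group of size $k$.

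**Theorem 2.** *Take any $K>M$ and any division of the students into $M$ nonempty groups.*

*(a) For small constant $\eta$, Equation (1) has a hyperbolic fixed point with equal shares, whose coordinates $(Y,\Xi,a)$ are within $O(\kappa)$ of the balanced state. Exactly $K-M$ eigenvalues have positive real part. A group of size $k\geq2$ contributes $k-1$ of them, equal to $(\lambda_k+o(1))(s^2/2)^{3/2}\eta^{5/2}$, where $\lambda_k>0$.*

*(b) The balanced state has a neighbourhood $\mathcal N$ in the coordinates $(Y,\Xi,a)$ with the following property. If $\eta$ is eventually sufficiently small and slowly varying, and $\omega\to\infty$, then only a null set of solutions stays in $\mathcal N$ for all large times.*

*Proof.* Consider one group and write $X=X_k$. The parameter $\chi$ solves $2\chi^2+\chi=2-1/k$ and lies in $(0.65,0.79)$. In the balanced state $d_{ij}=\ell$ for $i\neq j$, where $\ell^2=2Xk^2=2k/(1-\chi)$, and $|p_i|=\chi\ell$. Hence
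$$\mu_i=\ell(1-1/k-\chi),\qquad PdP=-\ell P,\qquad PAP=k\ell(1-\chi)P=(\ell/X)P.$$
So the right-hand sides of (5) vanish.

Now vary $\delta a_i=e_i/k$ with $\sum_ie_i=0$, and $\delta W=X\Delta$ with $\Delta=P\Delta P$. Put $\bar\Delta=\operatorname{tr}\Delta/k$. From $p_i\cdot p_j=(\Pi+W)_{ij}/(a_ia_j)$ we get, for $i\ne j$,
$$\delta|p_i|^2=\tfrac{\ell^2}2(\Delta_{ii}-4\chi^2e_i),\qquad \delta d_{ij}=\tfrac\ell4\big[\Delta_{ii}+\Delta_{jj}-2\Delta_{ij}-2(e_i+e_j)\big].$$
It follows that
$$P\,\delta d\,P=-\tfrac\ell2\Delta+\ell P\operatorname{diag}(e)P,\qquad \tfrac1k\sum_j\delta d_{ij}=\tfrac\ell4\big(\Delta_{ii}+\bar\Delta-2\beta e_i\big),$$
$$\delta(\mu_i/a_i)=k\ell\Big[\big(2\chi-\tfrac32+\tfrac1k\big)e_i+\tfrac14\bar\Delta-\tfrac{1-\chi}{4\chi}\Delta_{ii}\Big].$$
The variation of $-PAW-WAP-2PdP$ is therefore
$$-2\ell\Big[\frac{X+1}2\Delta+\frac{\bar\Delta}{4(1-\chi)}P-\frac1{4\chi}P\operatorname{diag}(\Delta_{ii})P+\frac{\chi-\frac12}{1-\chi}P\operatorname{diag}(e)P\Big].\tag{12}$$
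The operator acting on $\Delta$ in the bracket is symmetric and bounded below by $\frac{X+1}2-\frac1{4\chi}>0$. The off-diagonal blocks of $W$, and $Pz^\parallel$, are damped because $PAP=(\ell/X)P$. Thus $\partial_\Xi\mathcal G$ is negative definite.

Since $(P\operatorname{diag}(e)P)_{ii}=\beta e_i$, expression (12) vanishes exactly for $\Delta=-\nu P\operatorname{diag}(e)P$. For this response,
$$\delta f_i=-\frac{\ell^3e_i}{6k}+\frac{\ell^2}{2k}\sum_j\delta d_{ij}+\ell\big(\tfrac12-\chi\big)\delta|p_i|^2=\frac{2\pi\lambda_k}k\,e_i.$$
So the Schur complement $\partial_a\mathcal F-\partial_\Xi\mathcal F(\partial_\Xi\mathcal G)^{-1}\partial_a\mathcal G$ is $\lambda_k$ times the identity on this group.

We check that $\lambda_k>0$. The first four terms of the bracket in (11) equal $2\chi^3-\frac53\chi^2-\frac13\chi+\frac5{12}$. This polynomial exceeds $0.045$ at $\chi=0.65$ and increases from there. For $\chi\ge3/4$ the last term makes a nonnegative contribution. For $\chi<3/4$, the identity $\beta=4\chi^2+2\chi-3$ gives $\beta\le8(\chi-0.65)$ and $\beta/(4\chi)\le1/4$, and hence $\nu\le4$. The last term then subtracts at most $16(0.75-\chi)(\chi-0.65)\le0.04$.

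(a) The map $(-\mathcal LY,\mathcal G,\mathcal F)$ has a nondegenerate zero at the balanced state. By Lemma 2 it persists as a locally unique fixed point. Symmetry under permutations within groups makes its shares equal.

Let $\mathcal M$ be the Jacobian of this map. The eigenvalues $\lambda$ of (4) at the fixed point solve
$$\det\big[\mathcal M+O(\kappa)-\lambda\operatorname{diag}(I,\kappa^{-1}I,\kappa^{-3}I)\big]=0.$$
Scale $\lambda$ by $1$, $\kappa$ and $\kappa^3$ in turn, normalize the rows, and let $\kappa\to0$. Up to nonzero factors, the limits are the characteristic polynomials of $-\mathcal L$, of $\partial_\Xi\mathcal G$ and of the Schur complement. By Hurwitz's theorem these account for all eigenvalues. Multiplication by $\eta$ converts them to the time $\alpha$.

(b) Put $\tilde\Xi=\Xi+(\partial_\Xi\mathcal G)^{-1}(\partial_a\mathcal G)\,a$, with derivatives taken at the balanced state. For two solutions in a small closed ball $\mathcal N$, let $n_1,n_2,n_3$ be the norms of their differences in $Y,\tilde\Xi,a$. Lemma 2 gives
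$$\dot n_1\le-cn_1+o(1)(n_2+n_3),\qquad \dot n_2\le\kappa\big(-cn_2+Cn_1+o(1)n_3\big),\qquad \dot n_3\ge\kappa^3(cn_3-Cn_1-Cn_2),$$
where $o(1)$ tends to zero with $\kappa$ and the radius of $\mathcal N$.

Choose $\gamma$ small, and then $\mathcal N$ and $\kappa$ small. The cone $n_1\le\gamma^2n_3$, $n_2\le\gamma n_3$ is forward invariant, and inside it $n_3$ grows at least like $e^{c\omega}$. Two distinct solutions that stay in $\mathcal N$ from a large time $t_0$ on therefore cannot have the same $(Y,\tilde\Xi)$ at $t_0$. By Fubini's theorem, their states at $t_0$ form a null set. Now pull back to the initial time and take the union over integers $t_0$. ∎

Finally, we follow the dynamics for all times when $K=M+1$. This includes the case $K=3$, $M=2$ of [4].

**Theorem 3.** *Let $K=M+1$. There are $\epsilon_0,\eta_*>0$ such that the following hold for initial states with $\epsilon_g\le\epsilon_0$.*

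*(a) For every $b_0>0$ and every sufficiently small constant $\eta$, almost every solution of (1) satisfies $\min_i|J_i|\le b_0$ and $\epsilon_g\le b_0$ for all large $\alpha$.*

*(b) Let $\eta=\eta_0(1+\alpha)^{-\vartheta}$ with $0<\eta_0\le\eta_*$ and $0<\vartheta\le2/5$. Then almost every solution converges to a state in which one student vector is zero and the others equal the teacher vectors.*

*(c) Let instead $2/5<\vartheta\le1$, and fix a neighbourhood of a perfect state with positive shares. If $\eta_0$ is small enough, all solutions starting close enough to that state converge to a perfect state in the neighbourhood.*

The expansions above fail when a unit is small. The next lemma controls the error there.

**Lemma 4.** *There is $\epsilon_0>0$ with the following property. For every $\epsilon_1\in(0,\epsilon_0]$ there are $c,\eta_1>0$ such that, if $\epsilon_g(t)\le\epsilon_0$ and $\eta\le\eta_1$ on $[t,t+1]$, then*
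$$\epsilon_g(t+1)\le\max\big(\epsilon_g(t)-c,\ \epsilon_1\big),\qquad \max_{[t,t+1]}\epsilon_g\le\epsilon_g(t)+\epsilon_1.$$

*Proof.* Consider any subset of the student units as a committee of its own. Its error is a $C^1$, globally subanalytic function on the set of nonzero weight vectors. Such a function has finitely many critical values [14]. Take $\epsilon_0$ below all positive critical values of all subsets, including the empty one.

Sublevel sets of $\epsilon_g$ are bounded, since $\langle\sigma\rangle=\sum_i|J_i|/\sqrt{2\pi}$. If the claim failed, there would be counterexamples with $\eta_1,c\to0$. Their order parameters are uniformly Lipschitz, so a subsequence converges uniformly on the unit interval.

Along the limit, overlaps among nonzero units and teachers obey the gradient flow. Each term $\mathcal K(J_i,J_j)$ or $\mathcal K(J_i,B_n)$ of $\epsilon_g$ is continuous in time, has bounded derivative while its arguments are nonzero, and vanishes otherwise. It is therefore Lipschitz, with derivative zero at almost every time at which an argument vanishes. Consequently
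$$\dot\epsilon_g=-\sum_{i:\,J_i\ne0}|G_i|^2\quad\text{for almost every }t.$$
This excludes failure of the second inequality. Failure of the first would make $\epsilon_g$ constant along the limit, with a value in $[\epsilon_1,\epsilon_0]$. That would be a critical value, contrary to the choice of $\epsilon_0$. ∎

*Proof of Theorem 3.* Let $\eta_*$ be the value of $\eta_1$ in Lemma 4 for $\epsilon_1=\epsilon_0$. Iterating that lemma shows that in (a) the error is eventually below any prescribed level if $\eta$ is small, and that in (b) it tends to zero. In (b) we have $|\dot\kappa|/\kappa^3=\vartheta/(s^2\eta^2(1+\alpha))\to0$, so the rate is eventually slowly varying. In both cases $\omega\to\infty$.

Fix $b_0<1/4$ and put $b=\min_i|J_i|$. At late times with $b\ge b_0/2$, compactness places the state close to a perfect state with exactly one pair. The division into groups cannot change while $b\geq b_0/2$, and $b=(1-|m|)/2+O(\rho)$. We use Lemma 3 with $a_{\min}=b_0/4$. Choose $m_0\in(0,1/2)$ and $\gamma$ so small that $|m|\le m_0$, together with the bounds in Lemma 3(ii), places the state in $\mathcal N$. Require also $2\gamma<\inf_{m_0\le m<1}\Psi(m)$.

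Suppose that $b\ge b_0/2$ at all large times. If $|m|$ exceeded $m_0$ after the transient, it would increase at a fixed positive rate in $\omega$ forever, which is impossible. So the solution stays in $\mathcal N$, and by Theorem 2(b) it belongs to a null set.

For almost every solution, therefore, $b<b_0/2$ at arbitrarily late times. A later rise to $b_0$ is impossible. To see this, apply Lemma 3 from the last preceding time at which $b=b_0/2$. During the transient the shares move by $O(\rho_0^2+\kappa_0)$, and afterwards $|m|$ increases. This proves (a).

In (b), let $b_0$ tend to zero along a sequence. Then $b\to0$ for almost every solution. The limit set is connected and consists of perfect states with a zero unit. There are finitely many of these, so the solution converges.

In (c), $\omega(\infty)=O(\eta_0^{5/2})$. By Lemma 3(i) the shares have small total variation, so they converge to nearby values. Since $t\to\infty$ and $\kappa\to0$, inequality (9) gives $\rho\to0$. ∎

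## 4 Discussion

With output noise and a small learning rate, the perfect solutions of an overrealizable ReLU committee are no longer equivalent. For a pair, the noise that both units receive in common favours the larger unit, while their separation $X$ favours balance. The separation settles below the golden ratio, and reversing the drift would require $X>2$. With one extra unit, the ReLU student thus ends up like the sigmoidal student of [4]. The annealing threshold $2/5$ is the condition $\int\eta^{5/2}d\alpha=\infty$.

The effect can be very slow. To leading order, a small share difference in a pair grows by a factor $e$ in the time $\alpha=1/(\lambda_2\eta\kappa^3)$. This is about $10^{10}$ for the values $\eta=0.05$, $s=0.01$ used in [3], which is consistent with the persistence of all units reported there. For $\eta=0.1$, $s=1$ the same formula gives about $1600$. We have not compared these values with simulations.

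We have not determined how the norm of the suppressed unit scales with $\eta$, nor treated finite $N$ on these long time scales. For $K\ge M+2$ we have shown that the balanced fixed point is unstable, but not what replaces it. Once one unit is small, Lemma 1 no longer applies to the committee, and whether all extra units are eventually removed remains open.
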